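# THE WORTH OF A LABELED EXAMPLE IS THE SAME IN EVERY LOG-CONCAVE EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the tradeoff between labeled and unlabeled examples depends on which parametric family the side information specifies. For natural exponential families with a log-concave carrier we show that, up to universal constants, it does not. For two equiprobable, weakly separated classes, one labeled example is worth of the order of $(1-2P_{\rm Bayes})^{-2}$ unlabeled ones, in every such family and every dimension $N\ge2$. For $K$ classes with unknown priors and no assumed separation, $m$ labeled and $n$ unlabeled examples yield excess error $\epsilon$ with confidence $1-\delta$ if and only if $m\epsilon^2\gtrsim\log\delta^{-1}$ and $m\epsilon^2+n\epsilon^4\gtrsim N$, with constants depending on $K$ alone. The parameters need not lie in a compact set. The proofs rest on a new inequality: in these families, one observation distinguishes two finite mixtures as well, up to a constant factor, as several observations drawn from a common hidden class. Light tails cannot replace log-concavity.

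## 1 INTRODUCTION

A pattern recognition problem with $K$ classes consists of prior probabilities $p_1,\dots,p_K\ge0$ and class-conditional densities $f_1,\dots,f_K$ on $\mathbb R^N$. A *labeled* example is a pair $(x,y)$, with $y$ drawn according to the priors and $x$ drawn from $f_y$. In an *unlabeled* example $y$ is withheld, so that $x$ has the mixture density $f=\sum_jp_jf_j$. The learner receives $m$ labeled and $n$ unlabeled examples, all independent. It must produce a rule whose error probability $P_{\rm error}$ is, with confidence $1-\delta$, close to the optimal value $P_{\rm Bayes}$.

Cover [1] asked for the rate of exchange between the two kinds of example, and Castelli and Cover [2] found it when the component densities are known. Ratsaby and Venkatesh [3] gave the learner only the parametric *form* of the densities. For two equiprobable Gaussians with unit covariance and means in a compact set, they obtained $P_{\rm error}\le P_{\rm Bayes}(1+\mathcal O(\epsilon))$ from $\mathcal O(\log\delta^{-1})$ labeled and roughly $N^3/(\epsilon^3\delta)$ unlabeled examples. They remarked that their analysis extends to other light-tailed families, exponential families in particular, with constants that depend on the family.

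The Gaussian case is now well understood. O'Neill [4] computed asymptotic efficiencies in fixed dimension, and Lelarge and Miolane [5] found the limiting risk in high dimension. The closest result to ours is that of Ţifrea, Yüce, Sanyal and Yang [6]. For means $\pm\theta$ with $|\theta|=s\le1$, they showed that the minimax excess error is $\min\{s,\,N/(sm+s^3n)\}$, up to logarithmic factors and under conditions on the sample sizes. For unlabeled Gaussian mixtures with bounded means, Doss, Wu, Yang and Zhou [7] obtained sharp estimation rates in all dimensions.

Less is known about other families. Frei et al. [8] give upper bounds for well-separated location mixtures with rotationally symmetric noise. General quantitative identifiability theorems [9, 10] concern a fixed family on a compact parameter set, and their constants depend on both. Since changing $N$ changes the family, such constants conceal the effect of dimension.

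In this paper we ask a question that does not seem to have been raised: *does the worth of a labeled example depend on which family the side information names?* Let $h$ be a known log-concave function on $\mathbb R^N$, called the *carrier*. The *log-concave family* $\mathcal F$ generated by $h$ consists of all densities

$$f_\theta(x)=h(x)e^{\theta\cdot x}\Big/\int h(x')e^{\theta\cdot x'}dx'$$

for which the integral is finite and positive. We assume that there is at least one. Examples include:

- Gaussians with known covariance, possibly truncated to a known convex set;
- independent gamma features with known shapes at least 1 and unknown rates;
- $d\times d$ Wishart matrices with unknown scale and at least $d+1$ degrees of freedom;
- exponential tilts of the uniform distribution on any convex body.

We show that all log-concave families have the same tradeoff. The lower bounds hold in each family separately.

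Throughout, $0<\delta\le1/8$ and $N_\delta=N+\log\delta^{-1}$. We write $\|u\|$ for the $L^1$ norm. For a signed measure or density $u$, we write $\|u\|_H$ for the supremum of $|u(H)|$ over halfspaces $H$, including $\emptyset$ and $\mathbb R^N$. For two equiprobable classes we put

$$\Delta=\tfrac12\|f_1-f_2\|=1-2P_{\rm Bayes},\qquad \Lambda=\log(1/P_{\rm Bayes}),$$

and call $\Delta$ the *separation*. The letters $c,C$ denote positive constants which may change from line to line. They never depend on $h$, $N$, the unknown parameters, $m$, $n$, $\epsilon$ or $\delta$. In statements about two classes they are absolute.

We first record what labeled examples achieve alone.

## 2 PURELY LABELED SAMPLE

We fit densities by the minimum distance method (cf. [14]). Let $P_j$ be the measure that places mass $1/m$ on each example labeled $j$.

**Algorithm L** Choose priors $\pi_j$ and densities $g_j\in\mathcal F$ to minimize

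$$\sqrt m\,\max_j\|P_j-\pi_jg_j\|_H ,$$

taking $\pi_j=p_j$ if the priors are known. Assign $x$ to the class with the largest $\pi_jg_j(x)$.

Here and below, a fit need only come within 1 of the infimum, so it can be chosen measurably from a countable dense set. Ties between classes go to the smaller index.

**Theorem 1** *Suppose two equiprobable classes have densities in a log-concave family and separation $\Delta>0$. Let $0<\epsilon\le1$. If*

$$m\ge \frac{C\Lambda^2N_\delta}{\Delta\epsilon},$$

*then with confidence $1-\delta$ Algorithm L yields $P_{\rm error}\le P_{\rm Bayes}(1+\epsilon)$.*

Theorem 2(b) below shows that this is optimal for weakly separated classes.

## 3 MIXED SAMPLE

Let $P$ be the empirical distribution of the unlabeled sample. Take $m$ even, split the labeled sample into halves, and form the measures $P_j$ from the first half, now with masses $2/m$.

**Algorithm H** (1) Choose priors $\pi_j$ and densities $g_j\in\mathcal F$ to minimize

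$$\max\Big\{\sqrt n\,\Big\|P-\sum_j\pi_jg_j\Big\|_H,\ \ \sqrt m\,\max_j\|P_j-\pi_jg_j\|_H\Big\}.$$

(2) Output the candidate rule with the fewest errors on the second half of the labeled sample.

For two classes known to be equiprobable, fix $\pi_1=\pi_2=\frac12$. The candidates are then the two ways of giving opposite labels to $\{g_1\ge g_2\}$ and its complement. In the general case the candidates are all rules $x\mapsto\arg\max_j\sum_ib_{ji}g_i(x)$ with real coefficients $b_{ji}$.

The algorithm does not need to know $\Delta$, $\epsilon$ or $\delta$. The next two theorems are the main results.

**Theorem 2** *Let $\mathcal F$ be any log-concave family on $\mathbb R^N$.*

*(a) Suppose two equiprobable classes have densities in $\mathcal F$ and separation $\Delta$. Let $0<\epsilon\le\Delta$. If*

$$m\ge\frac{C\log\delta^{-1}}{\Delta^2}\qquad\text{and}\qquad m+\Delta^2n\ge\frac{C\Lambda^2N_\delta}{\Delta\epsilon},$$

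*then with confidence $1-\delta$ Algorithm H yields $P_{\rm error}\le P_{\rm Bayes}(1+\epsilon)$.*

*(b) Let $N\ge2$, $0<\Delta\le c$ and $0<\epsilon\le c\Delta$. Any learner that meets this guarantee for all equiprobable pairs in $\mathcal F$ with separation in $[\Delta,C\Delta]$ must have*

$$m\ge\frac{c\log\delta^{-1}}{\Delta^2}\qquad\text{and}\qquad m+\Delta^2n\ge\frac{cN_\delta}{\Delta\epsilon}.$$

In the range of part (b), $\Lambda$ lies between $\log2$ and $\log4$, so the two parts match.

**Theorem 3** *Let $\mathcal F$ be any log-concave family on $\mathbb R^N$, let $K\ge2$, and let $0<\epsilon\le1$.*

*(a) There is a constant $C_K$, depending only on $K$, such that if*

$$m\epsilon^2\ge C_K\log\delta^{-1}\qquad\text{and}\qquad m\epsilon^2+n\epsilon^4\ge C_KN,$$

*then for all priors and all $f_1,\dots,f_K\in\mathcal F$, with confidence $1-\delta$, Algorithm H yields $P_{\rm error}\le P_{\rm Bayes}+\epsilon$.*

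*(b) If $N\ge2$ and $\epsilon\le c$, any learner with this guarantee must satisfy both inequalities with $c$ in place of $C_K$.*

No condition on the tails alone gives such uniformity.

**Proposition 1** *For every $N$ and $n$ there is a smooth, compactly supported carrier on $\mathbb R^N$ (not log-concave) with the following property. For every learner using $m\le N/2$ labeled and $n$ unlabeled examples, some equiprobable pair in the family has $P_{\rm Bayes}\le0.26$ and $\mathbb E\,P_{\rm error}\ge0.37$.*

The upper bounds come from the following *replication inequality*. Write $f^{\otimes r}$ for the joint density of $r$ independent draws from $f$.

**Theorem 4** *For all $k,r\ge1$ there is a constant $C(k,r)$ such that, for any members $f_1,\dots,f_k$ of any log-concave family in any dimension, and any real $w_1,\dots,w_k$,*

$$\Big\|\sum_jw_jf_j^{\otimes r}\Big\|\le C(k,r)\,\Big\|\sum_jw_jf_j\Big\|_H .$$

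Mixtures of arbitrary distributions can be learned when examples arrive in groups that share a hidden class, and pairs already reveal the span of the components [11, 12]. Theorem 4 lets us use those arguments with ungrouped data. Its proof borrows polynomial interpolation from Wu and Yang [13] and grouping by scale from Heinrich and Kahn [9]. It also annihilates exponentials by difference operators, as in Prony's method. The fourth-root rate for estimating the span, which lies behind Theorem 3, appears for Gaussians in [7].

## 4 PROOFS

We prove Theorem 4 first, then the upper bounds, and finally the lower bounds.

### 4.1 Log-Concave Densities and Exponential Sums

Surjective affine maps preserve log-concavity of densities (Prékopa's theorem). A density is *isotropic* if it has mean zero and identity covariance. For each $d$ there is an $a=a(d)\in(0,1]$ such that every isotropic log-concave density $q$ on $\mathbb R^d$ satisfies

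$$q(z)\ge a\quad(|z|\le1/9),\qquad\quad q(z)\le a^{-1}e^{-a|z|}\quad(z\in\mathbb R^d).\tag{1}$$

The lower bound and a uniform upper bound are in [15, Theorem 5.14]. For the decay, note that the convex set $\{q\ge a/e\}$ contains a fixed ball and has volume at most $e/a$, so its diameter is bounded in terms of $d$. Log-concavity along rays then gives (1), after decreasing $a$.

Let $U$ be a nonzero affine function of a log-concave vector of any dimension, and let $\sigma^2=\mathbb EU^2$. The case $d=1$ of (1), with the inequalities of Hölder and Paley–Zygmund, gives absolute constants for which

$$\mathbb E\,e^{|U|/(C_0\sigma)}\le2,\qquad\sigma\le C\,\mathbb E|U|,\qquad\mathbb P(|U|\ge\sigma/2)\ge c.\tag{2}$$

Until the end of Section 4.2, constants may depend on $k$ and $r$. Let $1\le d\le k$, $0<\rho\le1$, $Q=[-\rho,\rho]^d$ and $I=\{0,\dots,k-1\}^d$. For a signed measure $\nu$ supported on at most $k$ points of $Q$, put

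$$M(\nu)=\max_{\alpha\in I}\Big|\int t^\alpha\,d\nu(t)\Big|.$$

**Lemma 1** *(i) For every smooth complex function $F$ on $Q$,*

$$\Big|\int F\,d\nu\Big|\le C\,M(\nu)\max_{\alpha\in I}\sup_Q|\partial^\alpha F|.$$

*(ii) With $\psi$ ranging over the 1-Lipschitz functions that vanish for $|z|\ge1/40$,*

$$M(\nu)\le C\sup_\psi\Big|\iint\psi(z)e^{t\cdot z}\,d\nu(t)\,dz\Big|.$$

*Proof.* (i) On each axis choose $k$ distinct nodes in $[-\rho,\rho]$ that include the corresponding coordinates of the atoms. Replacing $F$ by its tensor-product Newton interpolant on this grid does not change $\int F\,d\nu$. The Newton coefficients are mixed divided differences, and are bounded by $\sup_Q|\partial^\alpha F|/\alpha!$. Expanding the Newton basis into the monomials $t^\alpha$, $\alpha\in I$, gives the claim.

(ii) We may take $\rho=1$. If the claim fails, then for some $d$ there are measures $\nu_i$ with $M(\nu_i)=1$ whose suprema tend to zero. By (i), the entire functions $E_i(z)=\int e^{t\cdot z}d\nu_i(t)$ are locally uniformly bounded on $\mathbb C^d$. By Montel's theorem a subsequence converges, with all derivatives, to an entire function $E$. Thus $\max_{\alpha\in I}|\partial^\alpha E(0)|=1$. But $\int\psi E=0$ for every $\psi$, so $E$ vanishes on a real ball about $0$, a contradiction. ∎

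### 4.2 The Replication Inequality

For $u\in L^1(\mathbb R^N)$ let

$$\|u\|_*=\sup\Big|\int\varphi(Tx)u(x)\,dx\Big|.$$

The supremum is over $d\le k$, affine maps $T:\mathbb R^N\to\mathbb R^d$, and 1-Lipschitz functions $\varphi$ vanishing outside the unit ball. Clearly $\|u\|_*\le\|u\|$. The next lemma isolates a cluster of components, wherever the others may lie.

**Lemma 2** *Let $u=\sum_jw_jf_j$ have at most $k$ terms. There is a nonempty set $J$ of indices with $\big\|\sum_{j\in J}w_jf_j^{\otimes r}\big\|\le C\|u\|_*$.*

*Proof.* Let $\theta_j$ be the parameter of $f_j$. Choose a subspace of dimension $d$, $1\le d\le k$, containing every $\theta_j-\theta_1$. Let $T$ be the orthogonal projection onto it, followed by an affine bijection onto $\mathbb R^d$ that makes $z=Tx$ isotropic under $f_1$. Let $q$ be the density of $z$ under $f_1$. Then

$$f_j(x)=f_1(x)L(t_j,Tx),\qquad L(t,z)=\frac{e^{t\cdot z}}{Z(t)},\qquad Z(t)=\int q(z)e^{t\cdot z}dz,$$

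for some $t_j\in\mathbb R^d$ with $t_1=0$.

The $k$ intervals $(\rho,2k\rho]$ with $\rho=a(2k)^{-i}$, $1\le i\le k$, are disjoint. One of them therefore contains no $|t_j|$. Fix that $\rho$, and set

$$J=\{j:|t_j|\le\rho\},\qquad\nu=\sum_{j\in J}w_j\delta_{t_j}.$$

On $Q=[-\rho,\rho]^d$ we have $|t|\le k\rho\le a/2$, whereas $|t_j|>2k\rho$ for $j\notin J$.

*The moments control the cluster.* On $Q$, Jensen's inequality gives $Z\ge1$, and (1) bounds the derivatives of $Z$ of order at most $k^2$. Hence, for $t\in Q$ and $\alpha\in I$,

$$|\partial_t^\alpha L(t,z)|\le C(1+|z|)^{k^2}e^{a|z|/2}.$$

Apply Lemma 1(i) to $F(t)=\prod_{i\le r}L(t,z_i)$ and integrate against $\prod_iq(z_i)$. By (1),

$$\Big\|\sum_{j\in J}w_jf_j^{\otimes r}\Big\|\le CM(\nu).\tag{3}$$

*The whole sum controls the moments.* For $j\notin J$ put $v_j=-t_j/(40k|t_j|)$, and define

$$D(t)=\prod_{j\notin J}\big(e^{t\cdot v_j}-e^{t_j\cdot v_j}\big).$$

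Then $D(t_j)=0$ for $j\notin J$. On $Q$, each factor is at least $e^{-\rho/40}-e^{-\rho/20}\ge c$. Expanding the product gives $D(t)=\sum_Sc_Se^{t\cdot v_S}$, with at most $2^k$ terms, $|c_S|\le1$ and $|v_S|\le1/40$.

For $\psi$ as in Lemma 1(ii), let $\Psi(z)=\sum_Sc_S\psi(z-v_S)$. This function vanishes for $|z|\ge1/20$, and

$$\int\Psi(z)e^{t\cdot z}dz=D(t)\int\psi(z)e^{t\cdot z}dz.$$

By (1), the concave function $\log q$ is bounded in absolute value by $C$ on the ball of radius $1/9$. It is therefore $C$-Lipschitz on the ball of radius $1/10$. So $\varphi=\Psi/q$, extended by zero, is $C$-Lipschitz. With $d\nu'=(D/Z)\,d\nu$,

$$\int\varphi(Tx)u(x)\,dx=\sum_j\frac{w_j}{Z(t_j)}\int\Psi(z)e^{t_j\cdot z}dz=\iint\psi(z)e^{t\cdot z}d\nu'(t)\,dz.$$

Lemma 1(ii) now gives $M(\nu')\le C\|u\|_*$. The functions $t^\alpha Z(t)/D(t)$, $\alpha\in I$, have derivatives of order at most $k^2$ bounded by $C$ on $Q$. Lemma 1(i), applied to $\nu'$, therefore gives $M(\nu)\le CM(\nu')$. Together with (3), this proves the lemma. ∎

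*Proof of Theorem 4.* Integrating out $r-1$ variables in Lemma 2 gives $\|\sum_{j\in J}w_jf_j\|\le C\|u\|_*$. The remainder $u'=\sum_{j\notin J}w_jf_j$ thus has fewer terms and satisfies $\|u'\|_*\le(1+C)\|u\|_*$. By induction on the number of terms,

$$\|u\|\le\Big\|\sum_jw_jf_j^{\otimes r}\Big\|\le C_1\|u\|_*.\tag{4}$$

It remains to pass to halfspaces. Let $\varphi$ be as in the definition of $\|\cdot\|_*$, and let $\tau=1/(2C_1)$. Convolve $\varphi$ with a fixed smooth density supported in the ball of radius $\tau$. The result $\varphi_\tau$ satisfies $|\varphi-\varphi_\tau|\le\tau$. Fourier inversion in polar coordinates gives

$$\varphi_\tau(z)=\int_{S^{d-1}}G_v(v\cdot z)\,dv,\qquad G_v(s)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\lambda|^{d-1}\hat\varphi_\tau(\lambda v)e^{i\lambda s}d\lambda .$$

Both $\hat\varphi$ and its gradient are bounded by $C$, and the transform of the smoothing density is a Schwartz function. So $\lambda|\lambda|^{d-1}\hat\varphi_\tau(\lambda v)$ and its derivative in $\lambda$ have $L^2$ norms at most $C$. Plancherel's theorem gives $\int(1+s^2)|G_v'(s)|^2ds\le C$, and hence $\int|G_v'|\le C$.

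Since $G_v$ vanishes at infinity, $G_v(s)=\int G_v'(s')1\{s'<s\}\,ds'$. Thus $\varphi_\tau(Tx)$ is a superposition of indicators of halfspaces, with total weight at most $C$. It follows that

$$\|u\|_*\le\tau\|u\|+C\|u\|_H\le\tfrac12\|u\|_*+C\|u\|_H.$$

Substituting in (4) completes the proof. ∎

### 4.3 The Error of a Plug-in Rule

**Lemma 3** *Consider equiprobable classes $f_1,f_2\in\mathcal F$ with $\Delta>0$. Suppose $g_1,g_2\in\mathcal F$ satisfy $\|g_i-f_i\|\le\gamma\le c/\Lambda$. Then the rule $\arg\max_ig_i$ has*

$$P_{\rm error}\le P_{\rm Bayes}\big(1+C\Lambda^2\gamma^2/\Delta\big).$$

*Proof.* Write $R=P_{\rm Bayes}$. The functions $\ell=\log(f_1/f_2)$, $\omega_i=\log(g_i/f_i)$ and $\omega=\omega_1-\omega_2$ are affine on the support of $h$. The density $\min(f_1,f_2)/(2R)$ is log-concave; let $\mathbb E$ denote expectation under it. The rule can differ from the Bayes rule only where $|\ell|\le|\omega|$, and $|f_1-f_2|=\min(f_1,f_2)(e^{|\ell|}-1)$. Therefore

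$$P_{\rm error}-R\le R\;\mathbb E\big[(e^{|\omega|}-1)\,1\{|\ell|\le|\omega|\}\big].\tag{5}$$

We first bound $\omega$. Let $\sigma_i^2=\int\omega_i^2f_i$. By (2),

$$\gamma\ge\int|e^{\omega_i}-1|f_i\ge c(1-e^{-\sigma_i/2}),$$

so $\sigma_i\le C\gamma$. Since $\min(f_1,f_2)\le f_i$, (2) gives $\mathbb E\,e^{|\omega_i|/(C\gamma)}\le1/R$. Jensen's inequality gives $\mathbb E|\omega_i|\le C\gamma\Lambda$. One more use of (2) yields $\sigma:=(\mathbb E\omega^2)^{1/2}\le C\gamma\Lambda$.

Next let $\mu$ and $s$ be the mean and standard deviation of $\ell$. By symmetry assume $\mu\le0$. If $C_0s\le1$, then (2) and Jensen's inequality give

$$\Delta\le\frac\Delta{2R}=\mathbb E\,e^{\max(\ell,0)}-1\le\mathbb E\,e^{|\ell-\mu|}-1\le2^{C_0s}-1\le C_0s.$$

Hence $s\ge\Delta/C_0$ in all cases.

Finally, write $\ell=\mu+sz_1$ and $\omega=b_0+b_1z_1+b_2z_2$, where $z=(z_1,z_2)$ is isotropic and log-concave. (If $\omega$ is an affine function of $\ell$, take $b_2=0$ and let $z_2$ be an independent Gaussian.) Then $|\omega|\le\sigma(1+|z|)$. In the shell $j-1\le|z|<j$, the event in (5) occupies area at most $4j(j+1)\sigma/s$. By (1), the expectation in (5) is at most

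$$\sum_{j\ge1}\sigma(j+1)e^{\sigma(j+1)}\cdot a^{-1}e^{-a(j-1)}\cdot\frac{4j(j+1)\sigma}s.$$

Our assumption on $\gamma$ ensures $\sigma\le a/2$, so this sum is at most $C\sigma^2/s\le C\Lambda^2\gamma^2/\Delta$. ∎

### 4.4 Fitting the Mixture

We use the Vapnik–Chervonenkis inequality in the following form [14, Chapters 3–4]. For a class of sets of VC dimension $D$, with probability $1-\delta$, all empirical frequencies in an $n$-sample are within $C\sqrt{(D+\log\delta^{-1})/n}$ of their probabilities. Halfspaces have $D=N+1$. In this subsection and the next, constants may depend on $K$.

With probability $1-\delta/2$, the true priors and densities give the objective in step (1) of Algorithm H a value at most $C\sqrt{N_\delta}$. We work on this event, on which the fitted values obey a bound of the same form. The triangle inequality and Theorem 4 give

$$\|p_jf_j-\pi_jg_j\|\le C\sqrt{N_\delta/m}\qquad(1\le j\le K),\tag{6}$$

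$$\Big\|\sum_jp_jf_j^{\otimes r}-\sum_j\pi_jg_j^{\otimes r}\Big\|\le C\sqrt{N_\delta/n}\qquad(r=1,2).\tag{7}$$

Inequality (6) holds equally for Algorithm L. With Lemma 3 it proves Theorem 1.

*Two equiprobable classes.* Under the hypotheses of Theorem 2(a), we claim that, after possibly exchanging $g_1$ and $g_2$,

$$\|f_i-g_i\|\le C\sqrt{N_\delta/(m+\Delta^2n)}\qquad(i=1,2).\tag{8}$$

If $m\ge\Delta^2n$ this follows from (6). Otherwise put $g=(g_1+g_2)/2$, $u=(f_1-f_2)/2$ and $v=(g_1-g_2)/2$. We have $\|u\|=\Delta$ and

$$\tfrac12\big(f_1^{\otimes2}+f_2^{\otimes2}\big)=f^{\otimes2}+u^{\otimes2},$$

and likewise for the $g_i$. By (7), both $\|f-g\|$ and $\|u^{\otimes2}-v^{\otimes2}\|$ are at most $\eta=C\sqrt{N_\delta/n}$. Since $\epsilon\le\Delta$, the hypothesis gives $\eta\le\Delta^2$, and so $\|v\|^2\le2\Delta^2$.

Let $\beta=\int v\,\mathrm{sign}(u)$. Exchanging $g_1$ and $g_2$ if necessary, assume $\beta\ge0$. Integrating $u^{\otimes2}-v^{\otimes2}$ against $\mathrm{sign}(u)$, first in one variable and then in both, gives

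$$\|\Delta u-\beta v\|\le\eta,\qquad|\Delta^2-\beta^2|\le\eta.$$

Hence $|\Delta-\beta|\le\eta/\Delta$, and $\Delta\|u-v\|\le\eta+|\Delta-\beta|\,\|v\|\le3\eta$. Therefore $\|f_i-g_i\|\le4\eta/\Delta$, which proves (8).

*General classes.* Let $d_j$ be the $L^1$ distance from $f_j$ to the linear span of $g_1,\dots,g_K$. By the Hahn–Banach theorem there is a function $\varphi$ with $|\varphi|\le1$, $\int\varphi f_j=d_j$, and $\int\varphi g_i=0$ for every $i$. Testing (7) against $\varphi\otimes\varphi$ gives

$$p_jd_j^2\le\sum_lp_l\Big(\int\varphi f_l\Big)^2\le C\sqrt{N_\delta/n}.$$

Combining this with (6), we obtain

$$\sum_jp_jd_j\le C\min\big\{(N_\delta/m)^{1/2},\ (N_\delta/n)^{1/4}\big\}.\tag{9}$$

### 4.5 Labeling the Regions

The second half of the labeled sample is independent of the fit, on which we now condition.

*Proof of Theorem 2(a).* By (8) and Lemma 3, one of the two candidates has error at most $P_{\rm Bayes}(1+\epsilon/2)\le\frac12-\frac\Delta4$. The other can be selected only if this one misclassifies at least half of the $m/2$ examples. By Hoeffding's inequality, that has probability at most $e^{-m\Delta^2/16}\le\delta/2$. ∎

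*Proof of Theorem 3(a).* The hypotheses give $\max(m\epsilon^2,n\epsilon^4)\ge C_KN_\delta/4$. For large $C_K$, (9) is then at most $\epsilon/2$. For any integrable functions $u_j$, the rule $\arg\max_ju_j$ has excess error at most $\sum_j\|p_jf_j-u_j\|$. Some candidate therefore has excess error at most $\epsilon/2$.

Each decision region of a candidate is an intersection of $K-1$ halfspaces in the vector $(g_1(x),\dots,g_K(x))\in\mathbb R^K$. The error sets of the candidates thus have VC dimension bounded in terms of $K$. With probability $1-\delta/2$, all empirical errors are within $C\sqrt{\log\delta^{-1}/m}\le\epsilon/4$ of the true errors. The selected rule then has excess error at most $\epsilon$. ∎

### 4.6 Lower Bounds

As in the Gaussian case [6], we pack parameters on a sphere. After an affine change of coordinates and a shift of the parameter, we may assume that the member $f_0$ with $\theta=0$ is isotropic. Write $f_\theta=f_0L_\theta$, where $L_\theta(x)=e^{\theta\cdot x-A(\theta)}$. *Problem $\theta$* is the equiprobable pair $(f_\theta,f_{-\theta})$.

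**Lemma 4** *There is an absolute $c_*>0$ for which the following holds whenever $N\ge2$, $0<s\le c_*$ and $0<\epsilon\le c_*s$. Every problem with $|\theta|=s$ has separation in $[cs,2s]$. If a learner has excess error at most $\epsilon$, with confidence $1-\delta$, on each of these problems, then*

$$ms^2\ge c\log\delta^{-1},\qquad(m+s^2n)\,s\epsilon\ge cN_\delta .$$

*Proof. Divergences.* For $|\theta|\le c_*$, (2) and Hölder's inequality give

$$0\le A(\theta)\le\log2,\qquad\|\nabla^2A(\theta)\|_{\rm op}\le C,\qquad|\nabla A(\theta)|\le C|\theta|.$$

They also bound by $C$ the $L^4(f_0)$ norms of $1/L_\theta$ and, for unit vectors $v,w$, of

$$\partial_v\partial_wL_\theta=\big[(v\cdot x-\partial_vA)(w\cdot x-\partial_wA)-\partial_v\partial_wA\big]L_\theta .$$

By Taylor's formula, the separation of problem $\theta$ is $\int|\theta\cdot x|f_0+\mathcal O(s^2)$. By (2), this lies in $[cs,2s]$.

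Let $|\theta|=|\theta'|=s$. The bound on $\nabla^2A$ shows that one labeled example has Kullback–Leibler divergence at most $C|\theta-\theta'|^2$ between the two problems.

An unlabeled example has density $f_0S_\theta$, where $S_\theta=(L_\theta+L_{-\theta})/2$. As $S_\theta$ is even in $\theta$, its derivative vanishes at $0$. Hence $\|S_\theta-S_{\theta'}\|_{L^4(f_0)}\le Cs|\theta-\theta'|$. The divergence is at most $\int f_0(S_\theta-S_{\theta'})^2/S_{\theta'}$, which by Cauchy–Schwarz is at most $Cs^2|\theta-\theta'|^2$. For the whole sample,

$$\mathrm{KL}(\theta,\theta')\le C(m+s^2n)|\theta-\theta'|^2.\tag{10}$$

*No rule serves two problems.* Suppose $0<|\theta-\theta'|\le s$. Put $t_1=|\theta+\theta'|/2$ and $t_2=|\theta-\theta'|/2$, so that $t_2\le s/2\le t_1\le s$. In suitable orthonormal coordinates,

$$\theta\cdot x=t_1z_1+t_2z_2,\qquad\theta'\cdot x=t_1z_1-t_2z_2.$$

Let $B(\theta)=(A(\theta)-A(-\theta))/2$. The log-likelihood ratios of the two problems are $2t_1(z_1-\beta_1)\pm2t_2(z_2-\beta_2)$, where

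$$\beta_1=\frac{B(\theta)+B(\theta')}{2t_1},\qquad\beta_2=\frac{B(\theta)-B(\theta')}{2t_2}.$$

The bound on $\nabla A$ gives $|\beta_1|,|\beta_2|\le Cs$. For small $c_*$, the rectangle

$$W=\Big\{|z_1-\beta_1|\le\frac{t_2}{80t_1},\ \ \frac1{40}\le z_2-\beta_2\le\frac1{20}\Big\}$$

therefore lies in the disc of radius $1/9$. By (1), its $f_0$-probability is at least $ct_2/s$.

On $W$ the two log-likelihood ratios have opposite signs and magnitudes at least $t_2/40$. Moreover $L_{\pm\theta},L_{\pm\theta'}\ge1/4$ there. At each point of $W$, any rule contradicts one of the two Bayes rules. Its excess errors on the two problems thus sum to at least $c|\theta-\theta'|^2/s$.

*Testing.* Put $\rho^2=Cs\epsilon$, with $C$ so large that this sum exceeds $2\epsilon$ whenever $\rho\le|\theta-\theta'|\le s$. For small $c_*$ we have $16\rho\le s$. The ball of radius $4\rho$ in $\mathbb R^{N-1}$ contains $4^{N-1}$ points at mutual distances at least $\rho$. Lift them to the sphere by $y\mapsto(\sqrt{s^2-|y|^2},y)$. The resulting parameters have mutual distances in $[\rho,16\rho]$.

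No rule is $\epsilon$-optimal for two of these problems, so the learner identifies the true one with probability $1-\delta$. The inequalities of Fano and Bretagnolle–Huber [16, Chapter 2] show that the largest divergence among them is at least

$$\max\Big\{(1-\delta)\log4^{N-1}-\log2,\ \ \log\frac1{4\delta}\Big\}\ge cN_\delta.$$

Comparison with (10) gives the second inequality of the lemma.

For the first, compare problems $\theta$ and $-\theta$. Their unlabeled distributions coincide, so the divergence is at most $Cms^2$. The two excess errors of any rule sum to the separation, which exceeds $2\epsilon$ for small $c_*$. Hence $Cms^2\ge\log\frac1{4\delta}\ge\frac13\log\delta^{-1}$. ∎

Theorem 2(b) follows by taking $s$ to be a suitable constant multiple of $\Delta$. Theorem 3(b) follows by taking $s=\epsilon/c_*$ and giving any further classes prior zero.

### 4.7 A Light-Tailed Counterexample

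*Proof of Proposition 1.* Let $b$ be a smooth density supported in the ball of radius $\sigma<1/2$. With $e_i$ the coordinate vectors, set

$$h(x)=\sum_{i=1}^N\big[b(x-e_i)+b(x+e_i)\big].$$

For $\xi\in\{\pm1\}^N$, take the classes $f_{\pm\theta}$ with $\theta=\frac12(\log3)\xi$. Compare them with an idealized pair. Its first class gives weight $3/(4N)$ to each $b(x-\xi_ie_i)$ and weight $1/(4N)$ to each $b(x+\xi_ie_i)$, and its second class reverses these weights. As $\sigma\to0$, the $L^1$ distances between the actual and idealized densities tend to zero, uniformly in $\xi$.

The idealized pair has Bayes error $1/4$, and its mixture $h/(2N)$ does not depend on $\xi$. Draw $\xi$ uniformly. The labeled sample visits at most half of the axes, and the signs of the others remain uniform given the data. The expected error is $1/2$ on an unvisited axis and at least $1/4$ on a visited one, so it is at least $3/8$ overall. Choosing $\sigma$ small in terms of $N$ and $n$ transfers both estimates to the actual pair, within $0.005$. ∎

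## 5 CONCLUSIONS

Consider two equiprobable classes with small separation $\Delta$, in any log-concave family of dimension $N\ge2$, and let $\epsilon$ be small compared with $\Delta$. To reach error $P_{\rm Bayes}(1+\epsilon)$, a purely labeled sample must have size

$$m_L\asymp\frac{N+\log\delta^{-1}}{\Delta\epsilon}.$$

A mixed sample achieves the same with

$$m_H\asymp\frac{\log\delta^{-1}}{\Delta^2},\qquad n_H\asymp\frac{N+\log\delta^{-1}}{\Delta^3\epsilon},$$

and neither order can be reduced. The measure of worth proposed in [3] is therefore

$$\frac{n_H}{m_L-m_H}\asymp\frac1{(1-2P_{\rm Bayes})^2}.$$

This does not depend on the family, the dimension, the accuracy or the confidence. The corresponding Gaussian estimate in [3], a ratio of upper bounds, was of order $N^2/(\epsilon^3\delta\log N)$.

With unknown priors, $K$ classes and no separation, the optimal excess error at fixed confidence is of order

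$$m^{-1/2}+\min\big\{1,\ (N/m)^{1/2},\ (N/n)^{1/4}\big\}.$$

The exponents are the same for every $K$ and every log-concave family.

Theorem 4 also gives a uniform form of identifiability. Suppose two $K$-component mixtures $\sum_jp_jf_j$ and $\sum_i\pi_ig_i$ from $\mathcal F$ are within $\eta$ in $L^1$. Then some coupling $(\kappa_{ji})$ of $p$ and $\pi$ satisfies

$$\sum_{j,i}\kappa_{ji}\|f_j-g_i\|\le C_K\,\eta^{1/(2K-1)}.$$

To see this, let $\varphi=K^{-2}\sum_{j,i}U_{ji}\,\mathrm{sign}(f_j-g_i)$, with the $U_{ji}$ independent and uniform on $[-1,1]$. By a union bound, some realization has $|\int\varphi(f_j-g_i)|\ge\|f_j-g_i\|/(2K^4)$ for all $j,i$. The points $\int\varphi f_j$ with weights $p_j$, and the points $\int\varphi g_i$ with weights $\pi_i$, form two $K$-atomic laws on $[-1,1]$. By Theorem 4, their first $2K-1$ moments differ by $\mathcal O_K(\eta)$. Two such laws have Wasserstein distance $\mathcal O_K(\eta^{1/(2K-1)})$ [13, Proposition 1], which gives the coupling. The exponent is that of Heinrich and Kahn [9], but the constant now depends on $K$ alone.

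Several questions remain. The constants are not explicit, and we make no claim that the fit in Algorithm H can be computed efficiently. We have not shown that the factor $\Lambda^2$ is sharp as $P_{\rm Bayes}\to0$. Discrete families and Gaussians with unknown covariance lie outside the theory, because their sufficient statistics have no density. Finally, it would be interesting to know exactly which carriers satisfy the replication inequality.
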